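# Cheeger-Type Guarantees for Consensus in Multi-Modal Graphs: A Cube Root for Two Modalities, None for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether multi-modal graph clustering has a Cheeger-type guarantee, that is, one requiring no eigen-gap. The task is to split the $i$-th of $\ell$ regular graphs on a common vertex set into $k_i$ clusters of low conductance, so that the intersections of these clusters form at most $k$ consensus clusters. Suppose that conductance $\varepsilon$ is achievable and the numbers of clusters are fixed. For one modality, spectral methods find conductance $O(\sqrt\varepsilon)$. For two modalities, we give an algorithm that finds conductance $O((\varepsilon\log(1/\varepsilon))^{1/3})$, and prove that the exponent $1/3$ is optimal under the Small-Set Expansion Hypothesis. For three modalities, we prove that it is NP-hard to distinguish conductance zero from a positive constant.

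## 1 Introduction

Different modalities of a dataset often group the same objects differently. Anonymous (2026) models this by taking an optimal $k_i$-way partition of each graph $\mathbf G^{(i)}$, and calling the $k$ non-empty intersections of their parts the consensus clusters. That work assumes a large eigen-gap in every modality, which makes each partition nearly unique.

Without a gap, a graph can have many very different good partitions, and the consensus depends on which ones are picked. For example, two copies of a cycle have optimal bisections with two consensus clusters, and others with four. The partitions should therefore be chosen together. This leads to the following question: *if the modalities have partitions of conductance $\varepsilon$ with only $k$ consensus clusters, what conductance can an efficient algorithm reach with the same $k$?*

Both extremes reduce to a single graph. If $k=k_1=\dots=k_\ell$, the partitions coincide and one can cluster the average graph. If $k=\prod_i k_i$, one can cluster each graph separately. In either case the higher-order Cheeger inequality gives $O(\sqrt\varepsilon)$ for fixed parameters. We show that the range in between behaves differently.

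| Modalities | Achievable conductance | Hardness |
|---|---|---|
| one | $O(\sqrt\varepsilon)$ (known) | |
| two | $O((\varepsilon\log\frac1\varepsilon)^{1/3})$ (Theorem 2) | $c\,\varepsilon^{1/3}$, under the Small-Set Expansion Hypothesis (Theorem 3) |
| three | | a constant, even for $\varepsilon=0$ (Theorem 4) |

## 2 Related Work

The closest works recover consensus clusters when the individual partitions are already determined. Anonymous (2026) applies $k$-means to concatenated eigenvectors, under the gap condition of Peng et al. (2017) and Macgregor & Sun (2022). Gao et al. (2026) use Khatri–Rao products and assume consistent estimates in each view. Cohen-Addad et al. (2024) study a block model in which each view coarsens a hidden partition. We know of no earlier guarantee for intermediate $k$ without a gap or a statistical assumption, and of no earlier hardness result separating this range from the single-graph case.

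Our algorithm uses higher-order Cheeger inequalities (Lee et al., 2014; Louis et al., 2012), recently sharpened by Li (2026). It also uses subspace enumeration (Kolla, 2011). The case distinction between few and many small eigenvalues is due to Arora et al. (2010). The new step is to use these tools while controlling the number of intersections.

Our first reduction takes its noisy, symmetrized tuples from Raghavendra et al. (2012), who proved $\varepsilon$ versus $\sqrt\varepsilon$ hardness for balanced separators. Its constraints resemble the coloring tests of Dinur et al. (2009), and we analyze it with an inequality of De et al. (2013).

## 3 Preliminaries

Let $\mathbf G^{(1)},\dots,\mathbf G^{(\ell)}$ be weighted undirected graphs on a set $\mathcal V$ of $n$ vertices. All graphs are regular, with loops allowed and degrees scaled to $1$. The Laplacian of $\mathbf G^{(i)}$ is $\mathcal L^{(i)}=\mathbf I-\mathbf A^{(i)}$, and "eigenvalue" always refers to the Laplacian. We write $w_i(S)$ for the weight leaving $S$ in $\mathbf G^{(i)}$, and $\Phi_i(S)=w_i(S)/|S|$ for its conductance. Since $|w_i(S)-w_i(S')|\le|S\triangle S'|$ and $\Phi_i\le 1$,

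$$|S\triangle S'|\le\theta|S|,\quad \theta\le\tfrac12\qquad\Longrightarrow\qquad S'\neq\emptyset,\quad\Phi_i(S')\le\Phi_i(S)+4\theta.\tag{1}$$

A *$(k_1,\dots,k_\ell;k)$-clustering* consists of a partition of $\mathcal V$ into exactly $k_i$ non-empty clusters for each modality $i$, such that the common refinement has at most $k$ parts. These parts are its *consensus clusters*. Its *value* is the largest $\Phi_i(S)$ over all $i$ and all clusters $S$ of modality $i$. We write $\rho(k_1,\dots,k_\ell;k)$ for the least possible value. For $\ell=1$ this is the usual $k_1$-way expansion.

**Lemma 3.1** (Lee et al., 2014). *For $2\le r\le n/2$, every graph has $r$ disjoint non-empty sets of conductance $O(\sqrt{\lambda_{2r}\log r})$, where $\lambda_{2r}$ is its $2r$-th smallest eigenvalue. They can be found in randomized polynomial time.*

**Small-Set Expansion Hypothesis** (SSEH; Raghavendra & Steurer, 2010). *For every $\zeta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases, given an unweighted regular graph on a set $U$.*

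- YES: *some set of size $\delta|U|$ has conductance at most $\zeta$.*
- NO: *every set of size $\delta|U|$ has conductance at least $1-\zeta$.*

## 4 Relating Good Clusterings to the Small Eigenvalues

In this section we show that, for two modalities, the clusters that cannot be read from a small eigenspace can be dispensed with. Fix $\varepsilon\in(0,1/2)$ and set

$$K=k_1+k_2,\qquad \alpha=\big(K\varepsilon\log(K/\varepsilon)\big)^{1/3},\qquad \Lambda=K\varepsilon/\alpha,\qquad r=\lceil K^3/\varepsilon\rceil .$$

Call a graph *rich* if at least $2r$ of its eigenvalues are at most $\Lambda$, and *poor* otherwise.

### 4.1 The Structure of a Single Modality

Since $\Lambda\log r=O(\alpha^2)$, Lemma 3.1 gives $r$ disjoint sets of conductance $O(\alpha)$ in any rich graph. In a poor graph, all sets of low conductance can be listed approximately.

**Lemma 4.1.** *For a poor graph, one can list $(K/\varepsilon)^{O(r)}\log n$ sets, in polynomial time per set, with the following property. For every $S$ of conductance at most $\varepsilon$, some listed $T$ satisfies $|S\triangle T|\le 36(\varepsilon/\Lambda)|S|$.*

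### 4.2 The Structure Theorem for Two Modalities

Let $\mathbf G^{(0)}$ be the average of $\mathbf G^{(1)}$ and $\mathbf G^{(2)}$.

**Theorem 1** (Structure Theorem). *Suppose that $\rho(k_1,k_2;k)\le\varepsilon$ and $\mathbf G^{(0)}$ is poor. Then there is an $(a_1,a_2;m)$-clustering of value at most $\varepsilon$ such that:*

1. *$a_i\le k_i$, with equality if $\mathbf G^{(i)}$ is poor;*
2. *$m+(k_1-a_1)+(k_2-a_2)\le k$;*
3. *each cluster has conductance at most $\varepsilon$ in a poor graph among $\mathbf G^{(0)},\mathbf G^{(1)},\mathbf G^{(2)}$.*

*Proof.* Take an optimal clustering. Form the bipartite graph whose nodes are its clusters and whose edges are the intersecting pairs. This graph has $k_1+k_2$ nodes and at most $k$ edges. Hence its number $s$ of components satisfies $k_1+k_2-s\le k$, and also $s\le\min\{k_1,k_2\}$.

The components define a partition $\mathcal W$ of $\mathcal V$ into $s$ parts. Each part is a union of clusters in both modalities, so it has conductance at most $\varepsilon$ in all three graphs.

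Replace the partition of every rich modality by $\mathcal W$. Statements 1 and 3 follow. For statement 2, nothing changes if neither modality is rich. If only the first is rich, we obtain an $(s,k_2;k_2)$-clustering, and symmetrically for the second. If both are rich, we obtain an $(s,s;s)$-clustering. In these cases the left side of statement 2 equals $k_1+k_2-s$. ∎

Statement 2 leaves one spare consensus cluster for every cluster that was removed. This count is where having only two modalities matters.

## 5 A Clustering Algorithm for Two Modalities

**Theorem 2** (Main Algorithm). *Given two modalities and $\varepsilon\in(0,1/2)$ with $\rho(k_1,k_2;k)\le\varepsilon$, Algorithm 1 returns a $(k_1,k_2;k)$-clustering of value*

$$O\Big(\big(K\varepsilon\log(K/\varepsilon)\big)^{1/3}\Big),\qquad K=k_1+k_2,$$

*in expected time $2^{\mathrm{poly}(K/\varepsilon)}\,\mathrm{poly}(n)$.*

The theorem assumes nothing about eigenvalues or cluster sizes, and it relaxes none of $k_1,k_2,k$. As in Cheeger's inequality, the returned clusters may be small.

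### 5.1 Two Subroutines

The first subroutine repairs approximate clusters so that unwanted intersections become empty. The second adds a cluster at the price of one consensus cluster. Both are proved in Appendix A.

**Lemma 5.1** (Repair). *Consider an $(a_1,a_2;m)$-clustering of value at most $\varepsilon$ with $a_1+a_2\le K$. Suppose we are told which pairs of its clusters intersect. Suppose also that for each cluster $S$ we are given $T_S$ with $|S\triangle T_S|\le\sigma|S|$, where $\sigma\le1/(10K)$. Then an $(a_1,a_2;m)$-clustering of value at most $\varepsilon+20K\sigma$ can be found in polynomial time.*

**Lemma 5.2** (Insertion). *Suppose we are given an $(a_1,a_2;m)$-clustering of value $v$ with $a_1+a_2\le K$, and $r$ disjoint non-empty sets with $\Phi_1\le v'$. Then an $(a_1+1,a_2;m+1)$-clustering of value at most $\max\{v+4\varepsilon/K,\ v'\}$ can be found in polynomial time. The same holds with the modalities exchanged.*

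### 5.2 Main Algorithm

> **Algorithm 1** Clustering two modalities
>
> **Require:** $\mathbf G^{(1)},\mathbf G^{(2)},k_1,k_2,k,\varepsilon$
>
> 1. If $\mathbf G^{(0)}$ is rich, compute its sets $D_1,\dots,D_r$ from Lemma 3.1, in order of increasing size. For each modality $i$, **return** $D_1,\dots,D_{k_i-1}$ and the complement of their union.
> 2. Let $\mathcal F$ be the union of the lists of Lemma 4.1 over the poor graphs among $\mathbf G^{(0)},\mathbf G^{(1)},\mathbf G^{(2)}$. Apply Lemma 3.1 to the rich ones.
> 3. Enumerate all $a_1,a_2,m$ satisfying statements 1 and 2 of Theorem 1, all sets of at most $m$ pairs in $[a_1]\times[a_2]$, and all $(a_1+a_2)$-tuples from $\mathcal F$. For each choice, run Repair, discard the result if a cluster is empty, and then run Insertion $k_i-a_i$ times in each modality $i$.
> 4. **Return** the clustering of least value found.

*Proof of Theorem 2.* If $\alpha>1/360$, any two nested partitions suffice, because every value is at most $1$. Assume otherwise.

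In step 1, each $D_j$ has $\Phi_i(D_j)\le2\Phi_0(D_j)=O(\alpha)$. Since $r\ge2K$, the complement is at least as large as $D_1\cup\dots\cup D_{k_i-1}$, so it too has conductance $O(\alpha)$. The two partitions are nested and give $\max\{k_1,k_2\}\le k$ consensus clusters.

Now let $\mathbf G^{(0)}$ be poor. By Lemma 4.1, some choice in step 3 describes the clustering of Theorem 1 with accuracy $\sigma=36\alpha/K\le 1/(10K)$. Repair then gives value $\varepsilon+720\alpha$. After at most $K$ insertions the value is $O(\alpha)+4\varepsilon=O(\alpha)$, and statement 2 bounds the number of consensus clusters by $k$.

There are at most $2^{O(K^2)}|\mathcal F|^K$ choices. The running time follows from $(\log n)^K\le K^{O(K)}n$. ∎

## 6 Hardness Results

### 6.1 The Cube Root Is Optimal

The exponent in Theorem 2 balances the repair cost $\varepsilon/\Lambda$ against the Cheeger cost $\sqrt\Lambda$. This trade-off is inherent in the problem.

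**Theorem 3.** *Assume SSEH. There are absolute constants $k_1,k_2,k$ and $c'>0$ such that, for every sufficiently small fixed $\varepsilon>0$, the following task is NP-hard under Turing reductions. Given two modalities with $\rho(k_1,k_2;k)\le\varepsilon$, find a $(k_1,k_2;k)$-clustering of value at most $c'\varepsilon^{1/3}$.*

*Proof sketch.* Put $\eta\approx\varepsilon^{1/3}$. Most vertices lie in large cliques whose intersections already use all $k$ consensus clusters. The rest, of mass $\Theta(\eta)$, must be distributed among these cliques without creating a new intersection. In the YES case a hidden labeling does this while cutting an $O(\eta^2)$ fraction of their edges, which gives value $O(\eta^3)$.

In the NO case, avoiding new intersections costs $\Omega(\eta)$. Cutting out a small new cluster costs $\Omega(\sqrt{\eta^2})=\Omega(\eta)$ as well. A gadget rules out every other way of rearranging the clusters. Appendix B.1–B.5 gives the full proof.

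### 6.2 Three Modalities

**Theorem 4.** *There is a constant $c>0$ such that it is NP-hard to distinguish $\rho(2,2,2;3)=0$ from $\rho(2,2,2;3)\ge c$.*

Thus, unless P = NP, no function $f$ with $f(\varepsilon)\to0$ can replace the bound of Theorem 2 for three modalities. This holds even if the polynomial running time may depend arbitrarily on $\varepsilon$. The proof is in Appendix B.6.

## 7 Conclusions

Bounding the number of consensus clusters changes the Cheeger exponent from $1/2$ to $1/3$ for two modalities, and removes any such guarantee for three. A factor $(\log(1/\varepsilon))^{1/3}$ remains between Theorems 2 and 3. Theorem 3 uses large constants, so particular small triples $(k_1,k_2;k)$ may have better rates. We have not treated modalities with unrelated degree sequences.

# Appendix

## A Omitted Details for Sections 4 and 5

*Proof of Lemma 4.1.* Let $E$ be the span of the eigenvectors with eigenvalue at most $\Lambda$, so $\dim E<2r$. Take a $\sqrt{\varepsilon/\Lambda}$-net of its unit ball. List the sets $\{u:f(u)>t\}$ for all net points $f$ and all powers of two $t\in[1/(3\sqrt n),1]$.

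For $g=\mathbf 1_S/\sqrt{|S|}$ we have $g^\top\mathcal Lg\le\varepsilon$, so $g$ is within $\sqrt{\varepsilon/\Lambda}$ of its projection onto $E$. Hence some net point satisfies $\|f-g\|^2\le4\varepsilon/\Lambda$. Choose $t$ with $1/3\le t\sqrt{|S|}\le2/3$. Every vertex of $S\triangle\{f>t\}$ contributes at least $1/(9|S|)$ to $\|f-g\|^2$, which gives the bound. ∎

*Proof of Lemma 5.1.* Assign each vertex to one of the intersecting pairs, and let $S'$ be the set of vertices whose pair involves $S$. Choose the assignment minimizing $\sum_S|S'\triangle T_S|/|T_S|$. This objective is a sum over vertices, so it can be minimized one vertex at a time.

The original clustering is a feasible assignment of cost at most $K\sigma/(1-\sigma)\le2K\sigma$. Therefore $|S'\triangle T_S|\le2K\sigma|T_S|$ for every $S$, and so $|S'\triangle S|\le5K\sigma|S|$. Now apply (1). ∎

*Proof of Lemma 5.2.* Let $\theta=\varepsilon/K^2$. For each cluster $S$, fewer than $1/\theta$ of the given sets $D$ have $|D\cap S|>\theta|S|$. Since $r\ge K/\theta$, some $D$ satisfies $|D\cap S|\le\theta|S|$ for all clusters of both modalities.

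Remove $D$ from all clusters. Make it a new cluster of modality 1, and add it to the largest cluster $S^*$ of modality 2. The only new consensus cluster is $D$. Since $|D|\le\theta n\le K\theta|S^*|$, each old cluster changes by at most a $K\theta$ fraction. Now apply (1). ∎

## B Omitted Details for Section 6

### B.1 The Gadget

Let $q=6^{22}$ and $t=100q$. We build a bipartite graph $\Gamma$ whose sides correspond to the two modalities.

- Start with five *soft* nodes forming a $K_{2,3}$.
- For each soft node $p$, add a set $\Sigma_p$ of $q$ nodes on the same side.
- For each soft node $p$, add $t$ *pins* on the other side, each adjacent to all of $\Sigma_p\cup\{p\}$.
- For adjacent soft nodes $p,p'$, join $\Sigma_p$ to $\Sigma_{p'}$ by a single alternating cycle through all $2q$ nodes.

Let $\Gamma_0$ be the union of these six cycles. We choose them so that $\Gamma_0$ has girth greater than $20$, using the switching argument of Erdős & Sachs (1963).

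To see that this is possible, maximize the girth $g$, and then minimize the number of $g$-cycles. Suppose $g\le20$, and let $ab$ be an edge of a $g$-cycle. Orient the $2q$-cycle containing $ab$ so that $a\to b$. Its edges $b'\to a'$ with $a'$ on the side of $a$ form a matching of size $q$. Degrees in $\Gamma_0$ are at most $6$, so one such edge is at distance more than $20$ from $\{a,b\}$.

Replace $ab,a'b'$ by $ab',a'b$. This again gives a single $2q$-cycle. Any new cycle of $\Gamma_0$ contains either an old path from $\{a,b\}$ to $\{a',b'\}$, or two old paths of length at least $g-1$. So we have destroyed a $g$-cycle and created no cycle of length at most $g$, a contradiction.

Call all non-soft nodes *hard*. Let $k_i$ be the number of hard nodes on side $i$. Let $k=5qt+12q$ be the number of edges between hard nodes, and note that $k_i\le k$.

**Lemma B.1.** *Partition side $i$ of $\Gamma$ into exactly $k_i$ classes, for $i=1,2$. Then more than $k$ pairs of classes are joined by an edge.*

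*Proof.* There are five fewer classes than nodes. So at most ten nodes are *merged*, meaning that they lie in a class of size at least two.

Let $n_p$ be the number of classes meeting $\Sigma_p\cup\{p\}$. Then $\sum_pn_p\ge5(q+1)-5=5q$. An unmerged pin of $p$ is adjacent to $n_p$ classes. If $\sum_pn_p>5q$, the unmerged pins already give $(t-10)(5q+1)>k$ pairs.

Suppose that $\sum_pn_p=5q$. Then the non-pins occupy exactly $5q$ classes, and no class meets two of the sets $\Sigma_p\cup\{p\}$. The other $5t$ classes are the individual pins, which give $5qt$ pairs. It remains to find more than $12q$ pairs among the non-pins.

Let $F$ be the spanning subgraph of $\Gamma_0$ formed by the edges with a merged endpoint. A cycle in $F$ would have length at most $20$, so $F$ is a forest. If it has $s$ components, it has $5q-s$ edges.

Let $Q$ be the image of $F\cup K_{2,3}$ on the $5q$ classes. It has at most $s+1$ components. It contains a $K_{2,3}$, so its cycle rank is at least $2$. Hence $Q$ has at least $5q-(s+1)+2$ edges, which is more than $F$ has. The other edges of $\Gamma_0$ have both endpoints unmerged, so each gives a further distinct pair. The total exceeds $|E(\Gamma_0)|=12q$. ∎

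### B.2 The Construction

In B.2–B.5, implicit constants depend only on $\Gamma$. Fix a sufficiently small absolute constant $c$. Let $\eta$ be small compared with $c$, with $1/\eta$ an integer, and set

$$\gamma=\eta^2,\qquad \kappa=\eta^5,\qquad D=\lceil\ln(1/\gamma)\rceil,\qquad P=(D+1)^2/\gamma .$$

Choose $\zeta$ sufficiently small in terms of $\eta$. Take an SSEH instance on $U$ with parameters $(\zeta,\delta)$, and put $N=\lceil D/\delta\rceil$.

For each soft node $p$, let $\Omega_p=U\times[P]\times\Sigma_p$ with the uniform measure. We call the three entries of a point its *position*, *priority* and *letter*. We use three symmetric Markov operators on $\Omega_p$:

- $M$ moves the position by one random-walk step;
- $R$ resamples the whole point with probability $\gamma$;
- $T=RM=MR$.

They act independently on the coordinates of $\Omega_p^N$. They therefore also act on unordered $N$-tuples.

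**Vertices.** For each edge $e$ of $\Gamma$ there is a block $\mathcal V_e$ of vertices. It has mass $1$ if both endpoints are hard, and mass $\eta$ otherwise. We write $\mu$ for mass, so $\mu(\mathcal V)=O(1)$.

A vertex of $\mathcal V_e$ has one *state* in each modality, determined by the endpoint $z$ of $e$ on that side. If $z$ is hard, the state is $z$. If $z$ is soft, the state is an unordered $N$-tuple from $\Omega_z$. The soft states of a random vertex of $\mathcal V_e$ are distributed as follows, with $A$ uniform in $(U\times[P])^N$.

- If $e$ has one soft endpoint $p$, draw $a$ uniformly from $\Sigma_p^N$ and apply $T$ to $(A,a)$.
- If $e=pp'$ has two, draw $N$ independent uniform edges $(a_j,b_j)$ of the cycle between $\Sigma_p$ and $\Sigma_{p'}$. Apply $T$ independently to $(A,a)$ and $(A,b)$.

Each soft state is marginally a uniform tuple with its order forgotten. Since $N$ is constant, all these probabilities have a common denominator polynomial in $|U|$. The blocks can thus be realized exactly by polynomially many vertices of equal mass.

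**Edges.** We describe the random walk of $\mathbf G^{(i)}$. It first updates the current vertex's state in modality $i$, and then moves to a uniform vertex having the updated state. A hard state is kept. A soft state is kept with probability $1/2$, and is otherwise updated by $TRT$. The state chain is reversible with respect to $\mu$, so this defines an undirected regular graph.

Let $\mathcal V_z$ be the union of the blocks incident to the node $z$. For $z$ on side $i$, the sets $\mathcal V_z$ partition $\mathcal V$, and $\mathbf G^{(i)}$ has no edges between them.

### B.3 The YES Case

**Lemma B.2.** *In the YES case there is a $(k_1,k_2;k)$-clustering of value $O(\eta^3)$ in which every cluster has mass at least $1$.*

*Proof.* Let $U_0\subset U$ be the non-expanding set. A coordinate of a tuple is the *winner* if it is the unique coordinate of least priority among those positioned in $U_0$. Label each tuple by the letter of its winner, or by a fixed letter of $\Sigma_p$ if there is none. A uniform tuple has no winner with probability at most $e^{-D}+(D+1)^2/P\le2\gamma$.

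One application of $M$ to a uniform tuple moves some position into or out of $U_0$ with probability at most $2\delta N\zeta\le\gamma$.

For one application of $R$, the set of resampled coordinates is independent of the old tuple. It is also independent of the new tuple. So it contains the old winner or the new winner with probability at most $2\gamma$. If both winners exist and neither is resampled, they coincide.

Thus each application of $M$ or $R$ changes the label with probability $O(\gamma)$.

Index the clusters by the hard nodes. In each modality, assign a vertex to its hard state, or to the label of its soft state. The mass of cut edges is then $O(\eta\gamma)$.

In a block with a hard endpoint, the two clusters of every vertex are adjacent in $\Gamma$. In a block with two soft endpoints, $(A,a)$ and $(A,b)$ have the same winner $j$ whenever one exists, and $a_jb_j$ is an edge. So the two clusters are adjacent except on mass $O(\eta\gamma)$. For the exceptional vertices, change the second cluster to a hard neighbor of the first. This adds $O(\eta\gamma)$ to the cuts and leaves $k$ consensus clusters. Finally, cluster $z$ contains $\mathcal V_z$, which has mass at least $1$. ∎

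### B.4 The NO Case

For a function on a product space, let $\mathbb E_j$ average out coordinate $j$, and put

$$\Delta(f)=\sum_j\mathbb E|f-\mathbb E_jf|^3 .$$

Let $J_\tau(s,s')$ be the probability that two $\tau$-correlated standard Gaussians lie below their $s$- and $s'$-quantiles, respectively.

**Lemma B.3** (from De et al., 2013). *For every $\tau\in(0,1)$ and $\kappa>0$ there is $\kappa_0>0$ with the following property. Let $(x_j,y_j)_{j\le N}$ be i.i.d. pairs of maximal correlation at most $\tau$. If $f,g$ take values in $[0,1]$ and $\Delta(f),\Delta(g)\le\kappa_0$, then*

$$\mathbb E f(x)g(y)\le J_\tau(\mathbb Ef,\mathbb Eg)+\kappa .$$

*Proof.* For functions with values in $[\beta,1-\beta]$, Theorem 3.4 of that paper states that

$$\mathbb EJ_\tau(f(x),g(y))\le J_\tau(\mathbb Ef,\mathbb Eg)+C(\tau)\beta^{-C(\tau)}\big(\Delta_N(f)+\Delta_N(g)\big).$$

Here $\Delta_N$ is the sum of the third absolute moments of the Doob martingale increments. It is at most $\Delta$ by Jensen's inequality. Apply this to $\beta+(1-2\beta)f$ and $\beta+(1-2\beta)g$ with $\beta=\kappa/5$. Then use that $J_\tau(s,s')\ge ss'$ and that $J_\tau$ is $1$-Lipschitz in each argument. ∎

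We fix a $\kappa_0$ that works for two values of $\tau$. These are $1-\gamma$, the maximal correlation of $R$, and $\cos(\pi/q)$, that of a uniform edge of a $2q$-cycle.

**Lemma B.4.** *In the NO case, every permutation-invariant $f:\Omega_p^N\to[0,1]$ satisfies $\Delta(Tf)\le\kappa_0/(400k)$.*

*Proof.* By symmetry it suffices to treat the first coordinate. Fix $\omega_2,\dots,\omega_N$, and let $h(\omega)=\mathbb Ef(\omega,\omega_2',\dots,\omega_N')$, where $\omega'_j$ is obtained from $\omega_j$ by $T$. Put $\bar h=h-\mathbb Eh$. As a function of the first coordinate,

$$Tf-\mathbb E_1Tf=(1-\gamma)M\bar h .$$

Condition on which $m$ of the other coordinates are resampled, and on the values of the rest. Then $f$ is a symmetric function of $m+1$ independent uniform points. Its centered conditional expectations given single points are orthogonal and have equal variance. Each therefore has variance at most $1/(m+1)$. Since $m\sim\mathrm{Bin}(N-1,\gamma)$, convexity gives

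$$\mathbb E(M\bar h)^2\le\mathbb E\bar h^2\le\mathbb E\frac1{m+1}\le\frac1{\gamma N}.\tag{2}$$

For $\theta\in(0,1)$, let $Z=\{|\bar h|>\theta\}$ and $Z'=\{|M\bar h|>2\theta\}$. Since $|\bar h|\le1$, we have $M\mathbf 1_Z>\theta$ on $Z'$. Hence $\theta\Pr(Z')\le\langle\mathbf 1_{Z'},M\mathbf 1_Z\rangle$.

Fix a priority and a letter. By (2), the corresponding slices of $Z$ and $Z'$ have density at most $b\delta$ in $U$, where $b=Pq/(\gamma\theta^2)$. Split each slice into $O(b)$ parts of density at most $\delta/2$. Any two parts lie in a common set $W$ of density $\delta$, and $\langle\mathbf 1_W,M\mathbf 1_W\rangle\le\zeta\delta$ in the NO case. Averaging over the slices gives $\Pr(Z')=O(b^2\zeta\delta/\theta)$. Therefore

$$N\,\mathbb E|M\bar h|^3\le 2\theta N\,\mathbb E(M\bar h)^2+N\Pr(Z')\le\frac{2\theta}{\gamma}+O\Big(\frac{b^2D\zeta}{\theta}\Big).$$

Choose $\theta$, and then $\zeta$, sufficiently small. Both choices depend only on $\eta$. ∎

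**Lemma B.5.** *In the NO case, suppose that $\mu(S)\ge\eta^3$ and $\Phi_i(S)\le c\eta$. Then $S$ contains at least $99\%$ of $\mathcal V_z$ for some node $z$ on side $i$. In particular, $\mu(S)\ge0.99\eta$.*

*Proof.* Let $p$ be a soft node on side $i$. Let $f(x)$ be the fraction of the vertices with state $x$ that lie in $S$, and put $s=\mathbb Ef$. By Lemmas B.3 and B.4, the mass of edges cut inside $\mathcal V_p$ is at least

$$\tfrac12\mu(\mathcal V_p)\big(s-\langle Tf,RTf\rangle\big)\ge\tfrac12\mu(\mathcal V_p)\big(s-J_{1-\gamma}(s,s)-\kappa\big).$$

The function $s-J_{1-\gamma}(s,s)$ is concave. Indeed, for the Gaussian pair $(\xi,\xi')$ and the $s$-quantile $v$, the derivative of $J_{1-\gamma}(s,s)$ is $2\Pr[\xi'\le v\mid\xi=v]$, which increases with $v$. The function vanishes at $0$ and $1$, and equals $\arccos(1-\gamma)/(2\pi)$ at $1/2$. It is therefore at least $(\eta/3)\min\{s,1-s\}$.

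For a hard node $z$, a set of density $s$ in $\mathcal V_z$ cuts mass $\mu(\mathcal V_z)s(1-s)$. Summing over side $i$,

$$c\eta\,\mu(S)\ \ge\ \frac\eta6\sum_z\min\{\mu(\mathcal V_z\cap S),\mu(\mathcal V_z\setminus S)\}-O(\kappa).$$

Since $\kappa=\eta^5$, the sum is at most $7c\,\mu(S)$. Some $z$ has $\mu(\mathcal V_z\cap S)=\Omega(\mu(S))$. For this $z$ the minimum is $O(c)\,\mu(\mathcal V_z\cap S)$. As $c$ is small, it must be attained by $\mu(\mathcal V_z\setminus S)$, and it is at most $\mu(\mathcal V_z)/100$. ∎

**Lemma B.6.** *In the NO case, every $(k_1,k_2;k)$-clustering of value at most $c\eta$ has a cluster of mass less than $\eta^3$.*

*Proof.* Suppose not. Label each state by a cluster that is most frequent among its vertices. Call a vertex *deviant* if, in some modality, its cluster differs from the label of its state. The walk keeps its state with probability at least $1/2$. So the deviant mass is at most twice the sum of the cuts of all clusters, which is $O(c\eta)$.

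Call a pair of states *bad* if their labels are disjoint clusters. A vertex with a bad pair of states is deviant. Hence bad pairs have probability $O(c)$ in every block.

For a soft node $p$ and a cluster $S$ on its side, let $g_{p,S}=T\mathbf 1[\text{label}=S]$. Given $A\in(U\times[P])^N$, define a map $\psi$ from nodes to clusters. For hard $z$, let $\psi(z)$ be its label. For soft $p$, let $\psi(p)$ maximize $\mathbb E_a\,g_{p,S}(A,a)$ over $S$. This maximum is at least $1/k$.

We claim that some $A$ has all three of the following properties.

1. *In every block with a soft endpoint, bad pairs have conditional probability $O(c)$ given $A$.* By Markov's inequality this holds with probability at least $0.9$.

2. *$\Delta(g_{p,S}(A,\cdot))\le\kappa_0$ for all $p$ and $S$.* Let $\mathbb E'_j$ average out only the $j$-th letter. Then $g-\mathbb E'_jg=(\mathbf I-\mathbb E'_j)(g-\mathbb E_jg)$, so $\mathbb E_A\Delta(g(A,\cdot))\le8\Delta(g)$. There are at most $5k$ pairs $(p,S)$. By Lemma B.4 and Markov's inequality, the property holds with probability at least $0.9$.

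3. *$\psi$ is onto.* By Lemma B.5, each cluster $S$ contains $99\%$ of some $\mathcal V_z$. If $z$ is hard, then $\psi(z)=S$. If $z$ is soft, then $\mathbb Eg_{z,S}\ge0.99-O(c)\ge0.98$, so $\psi(z)=S$ with probability at least $0.96$. There are five soft nodes, so the property holds with probability at least $0.8$.

Fix such an $A$. We show that $\psi$ maps the endpoints of every edge of $\Gamma$ to intersecting clusters.

If both endpoints are hard, this holds because the block contains a non-deviant vertex. Otherwise, by property 1, it suffices to show that the image pair occurs as the pair of labels with conditional probability at least a constant independent of $c$.

With one soft endpoint, this probability is at least $1/k$. With soft endpoints $p,p'$, put $g=g_{p,\psi(p)}(A,\cdot)$ and $g'=g_{p',\psi(p')}(A,\cdot)$, with means $s,s'\ge1/k$. Lemma B.3, applied to $g$ and $1-g'$, bounds the probability by

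$$\mathbb E\,g(a)g'(b)\ \ge\ s-J_{\cos(\pi/q)}(s,1-s')-\kappa\ \ge\ \tfrac1k-J_{\cos(\pi/q)}\big(\tfrac1k,1-\tfrac1k\big)-\kappa .$$

This is at least a positive absolute constant, since $\cos(\pi/q)<1$ and $\kappa$ is small.

The fibers of $\psi$ thus partition side $i$ into exactly $k_i$ classes, with at most $k$ adjacent pairs. This contradicts Lemma B.1. ∎

### B.5 Proof of Theorem 3

It remains to handle clusters of mass below $\eta^3$. We use a variant of the standard peeling reduction from balanced separators to sparsest cuts.

For $Z\subseteq\mathcal V$, let $\mathbf Q_Z$ put weight $1/n$ on every pair of distinct vertices meeting $Z$, with loops completing the degrees to $1$. Every cut of $\mathbf Q_Z$ has weight at most $|Z|$. If $|S|\le n/2$, the cut of $S$ has weight at least $|S\cap Z|/2$.

By Lemma B.2, there is an absolute constant $C$ with the following property. In the YES case, whenever $\mu(Z_1),\mu(Z_2)<\eta^3$, the modified graphs $(\mathbf G^{(i)}+\mathbf Q_{Z_i})/2$ have $\rho(k_1,k_2;k)\le C\eta^3$.

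Given a small $\varepsilon$, take the largest $\eta$ with $1/\eta$ an integer and $C\eta^3\le\varepsilon$. Choose the absolute constant $c'$ so that $c'\varepsilon^{1/3}\le c\eta/4$. Suppose we have an algorithm for the task in the theorem. Start with $Z_1=Z_2=\emptyset$, and repeat the following steps.

1. Run the algorithm on the modified graphs. Answer NO unless it returns, within its time bound, a $(k_1,k_2;k)$-clustering of value at most $c\eta/4$.
2. If all clusters have mass at least $\eta^3$, answer YES.
3. Otherwise take a cluster $S$ of mass less than $\eta^3$, say in modality $i$, and add it to $Z_i$. If now $\mu(Z_i)\ge\eta^3$, answer YES.

In step 3, before the update, $S$ has conductance at most $c\eta/2$ in both $\mathbf G^{(i)}$ and $\mathbf Q_{Z_i}$. The second bound gives $|S\cap Z_i|\le|S|/2$. The first then gives $w_i(S)\le c\eta|S\setminus Z_i|$. Hence $Z_i$ grows, so there are at most $2n$ rounds, and $w_i(Z_i)\le c\eta|Z_i|$ holds throughout.

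In the YES case the promise holds in every round, so the answer is never NO.

In the NO case, a clustering accepted in step 1 has value at most $c\eta/2$ in the original graphs. So Lemma B.6 prevents a YES in step 2. A YES in step 3 would give a set $Z_i$ with $\eta^3\le\mu(Z_i)<2\eta^3$ and $\Phi_i(Z_i)\le c\eta$, contradicting Lemma B.5. The procedure therefore decides the SSEH instance. ∎

### B.6 Proof of Theorem 4

We reduce from 1-in-3-SAT, in which a clause of three literals is satisfied when exactly one is true. There are constants $d,\beta>0$ for which it is NP-hard to distinguish satisfiable instances from those where every assignment fails a $\beta$ fraction of the clauses, even when each variable occurs between $1$ and $d$ times. This follows from bounded-occurrence gap 3-SAT (Arora et al., 1998; Papadimitriou & Yannakakis, 1991) and the clause-by-clause reduction of Schaefer (1978).

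The vertices are triples of symbols. Each literal $u$ gives three vertices,

$$(X,\,y_u,\,z_{\bar u}),\qquad(x_u,\,Y,\,z_u),\qquad(x_u,\,y_u,\,Z),$$

and each clause $(u,v,w)$ gives the vertex $(x_{\bar u},y_v,z_w)$. Clause vertices form a constant fraction of $\mathcal V$. The graph $\mathbf G^{(i)}$ is a disjoint union of cliques, one for each symbol in position $i$. A clique of size $s$ has weight $1/s$ on every pair and every loop.

**Satisfiable instances.** Set $X=Y=Z=0$. Let $y_u$ and $z_u$ equal the truth value of $u$, and put $x_u=1-y_u$. Every vertex then has exactly one symbol equal to $1$. Let $S_i$ be the set of vertices where this is the $i$-th symbol. These three sets are non-empty and partition $\mathcal V$. The bipartitions $\{S_i,\mathcal V\setminus S_i\}$ form a $(2,2,2;3)$-clustering of value $0$.

**Instances far from satisfiable.** Suppose that a clustering has value at most a small constant $c$. For a cluster $S$ of modality $i$, *round* $\mathbf 1_S$ by giving each symbol the majority value on its clique. This changes at most $2w_i(S)\le2c\min\{|S|,n-|S|\}$ vertices.

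In each case below we mark some vertices as *faulty*. A variable is *clean* if none of its six vertices is faulty. A vertex is *clean* if it is not faulty and mentions only clean variables. If $f$ vertices are faulty, then $O(f)$ vertices are not clean.

*Case 1: two modalities have the same bipartition.* Let $S$ be its smaller side, and round $\mathbf 1_S$ in both modalities. Call a vertex faulty if its two rounded values differ, so $f\le4c|S|$.

The six vertices of a clean variable force all of its symbols in these two modalities, and the two capital symbols, to be equal. For example, in modalities 1 and 2 they give $X=y_u=x_u=Y$. The rounded function is therefore constant on the clean vertices. So $\mathbf 1_S$ is constant outside $O(c|S|)$ vertices, which is impossible for $1\le|S|\le n/2$.

*Case 2: the three bipartitions are distinct.* Then there are exactly three consensus clusters $S_1,S_2,S_3$, and after renumbering, modality $i$ has the bipartition $\{S_i,\mathcal V\setminus S_i\}$. Put $m=n-\max_i|S_i|\ge1$, and round each $\mathbf 1_{S_i}$. Call a vertex faulty unless exactly one of its symbols is $1$, so $f\le6cm$.

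Suppose that $X=Y=Z=0$. Each literal $u$ of a clean variable then has $y_u=z_u=x_{\bar u}=1-y_{\bar u}$. These values define an assignment satisfying every clean clause. It fails only an $O(c)$ fraction of the clauses, a contradiction.

Suppose instead that $Z=1$. Then $x_u=y_u=0$ for all literals of clean variables. As $c$ is small, some clause $(u,v,w)$ is clean, and it gives $z_w=1$. The vertices $(x_w,Y,z_w)$ and $(X,y_{\bar w},z_w)$ then give $X=Y=0$. It follows that every clean vertex has third symbol $1$. Hence $m\le n-|S_3|=O(cm)$, a contradiction.

The cases $X=1$ and $Y=1$ follow by the same argument with the positions permuted. ∎
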